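\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Spp}{\mathbb{S}_{++}^n}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\np}{\nabla_{\!p}}
\DeclareMathOperator{\Lip}{Lip}

\title{A short proof of the friction gradient formula for underdamped Langevin sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chak, Kantas, Leli\`evre and Pavliotis found a formula for the derivative of the asymptotic variance of underdamped Langevin dynamics with respect to the friction matrix. We give a short proof under their assumptions. Since the noise is additive, the semigroup almost commutes with convolutions. This produces smooth approximations of the solution to the Poisson equation from Gr\"onwall's inequality and It\^o's formula, and two integrations by parts then give the result. The backward Kolmogorov equation, H\"ormander's theorem and the cutoff functions all disappear from the argument, and no theorem on cores is quoted in their place.
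\end{abstract}

\tableofcontents

\section{Introduction}

Consider a probability measure $\pi\propto e^{-U}$ on $\R^n$ and an observable $f$ whose mean $\pi(f)$ is to be computed. A standard estimator is the time average of $f(q_t)$ along the underdamped Langevin dynamics
\begin{equation}\label{sde}
dq_t=M^{-1}p_t\,dt,\qquad
dp_t=-\nabla U(q_t)\,dt-\Gamma M^{-1}p_t\,dt+\sqrt{2\Gamma}\,dW_t.
\end{equation}
Here $W_t$ is a standard Brownian motion in $\R^n$, and the mass $M$ and friction $\Gamma$ belong to the set $\Spp$ of symmetric positive definite matrices. The invariant probability measure
\[
\tilde\pi\propto e^{-H}\,dq\,dp,\qquad H(q,p)=U(q)+\tfrac12p^\top M^{-1}p,
\]
is the same for every $\Gamma$. The friction can therefore be tuned to reduce the asymptotic variance $\sigma^2(\Gamma)$ of the estimator.

Chak, Kantas, Leli\`evre and Pavliotis \cite{CKLP} do this by gradient descent. Their main result, Theorem~3.4 in \cite{CKLP},\footnote{Statement numbers and descriptions of proofs in \cite{CKLP} refer to the arXiv version of December 2021.} is the formula
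\begin{equation}\label{formula}
d\sigma^2.\delta\Gamma
:=\lim_{\epsilon\to0}\frac{\sigma^2(\Gamma+\epsilon\,\delta\Gamma)-\sigma^2(\Gamma)}{\epsilon}
=-2\int(\np\phi)^\top\delta\Gamma\,\np\tilde\phi\,d\tilde\pi,
\end{equation}
where $\phi$ solves the Poisson equation for $f$ at friction $\Gamma$ and $\tilde\phi(q,p)=\phi(q,-p)$. The purpose of this paper is to prove \eqref{formula} by a shorter and more elementary argument.

Momentum reversal was used earlier by Andrieu and Livingstone \cite{AL} to differentiate and compare regularised asymptotic variances of nonreversible samplers. More recently, Ye, Wang and Zhang \cite{YWZ} compared the Poisson solutions at two scalar frictions. For the functional analysis of the generator of \eqref{sde}, see \cite{HN,CG} and the account in \cite[Section~2]{Sun}.

\subsection{Outline of the argument}

At a formal level, \eqref{formula} is an integration by parts. The difficulty is to justify it, because $\phi$ is at first only an element of $L^2(\tilde\pi)$, the generator is degenerate, and a change of friction alters its second order part.

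We do not study the smoothness of $\phi$. Instead we construct smooth bounded functions that approximate $\phi$ and nearly solve the Poisson equation. The construction rests on one observation. If two solutions of \eqref{sde} share the same noise and start a vector $y$ apart, then after a short time $s$ they are still $y$ apart, up to a deterministic error $O(s|y|)$. Hence, on Lipschitz functions, convolution at scale $r$ commutes with the semigroup up to $O(sr)$, and with the generator up to $O(r)$. All integrations by parts are performed on the approximations, where they are immediate.

Section~\ref{setting} gives the assumptions and recalls the ergodic theorem that defines $\phi$ and $\sigma^2$. Section~\ref{deriv} states the results, and Section~\ref{proofs} contains the deferred proofs. Section~\ref{discussion} compares the argument with earlier ones and shows how to remove the bound on the Hessian of $U$.

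\section{Setting}\label{setting}

The following two assumptions are those of \cite{CKLP}.

\begin{assumption}\label{a1}
The potential $U$ is smooth and nonnegative, and its Hessian $D^2U$ is bounded.
\end{assumption}

\begin{assumption}\label{a2}
For some $\beta_1,\beta_2>0$ and $\alpha\in\R$, the inequality $q\cdot\nabla U(q)\ge\beta_1U(q)+\beta_2|q|^2+\alpha$ holds on $\R^n$.
\end{assumption}

By Assumption~\ref{a1}, the drift in \eqref{sde} is globally Lipschitz, so there is a unique strong solution $z_t^z=(q_t,p_t)$ from each $z\in\R^{2n}$. We write $P_tg(z)=\E[g(z_t^z)]$. Integrating Assumption~\ref{a2} along rays gives $U(q)\ge c|q|^2-C$ with $c>0$, so the density of $\tilde\pi$ has Gaussian decay.

\subsection{Notation and integration by parts}

The inner product and norm of $L^2(\tilde\pi)$, for scalar or vector valued functions, are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The operator norm of a matrix $B$ is $|B|$, and its smallest eigenvalue, when $B$ is symmetric, is $\lambda(B)$. The space $C_b^\infty$ consists of the smooth functions on $\R^{2n}$ that are bounded together with each of their derivatives, and $C_c^\infty$ of those with compact support. The reversal $\tilde u(q,p)=u(q,-p)$ is an isometry of $L^2(\tilde\pi)$, and $\np\tilde u=-\widetilde{\np u}$.

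The differential operator associated with \eqref{sde} is
\[
\cL_\Gamma u=\cA u+e^{H}\,\np\cdot(e^{-H}\,\Gamma\np u),\qquad
\cA=p^\top M^{-1}\nabla_{\!q}-\nabla U(q)^\top\np.
\]
The vector field $\cA$ is divergence free and $\cA H=0$. Therefore, for $u,v\in C_b^\infty$,
\begin{equation}\label{ibp}
\langle\cL_\Gamma u,v\rangle=\langle\cA u,v\rangle-\langle\Gamma\np u,\np v\rangle,
\qquad \langle\cA u,v\rangle=-\langle u,\cA v\rangle.
\end{equation}
There are no boundary terms, since the coefficients grow at most linearly and $e^{-H}$ has Gaussian decay.

\subsection{Ergodicity, Poisson equation and asymptotic variance}

As in \cite{CKLP}, the objects in \eqref{formula} are defined by means of geometric ergodicity.

\begin{theorem}[{\cite[Theorem~3]{SLD}; see also \cite{MSH}}]\label{erg}
Let $U\ge0$ be smooth and satisfy Assumption~\ref{a2}, and fix $\Gamma\in\Spp$. Then $\tilde\pi$ is invariant for \eqref{sde}. For each Borel function $\varphi$ of polynomial growth there are $C,\kappa,l>0$ such that, for all $t\ge0$ and almost every $z=(q,p)$,
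\[
|P_t\varphi(z)-\tilde\pi(\varphi)|\le Ce^{-\kappa t}\,(1+U(q)+|z|^2)^l.
\]
\end{theorem}

A general mass is reduced to the identity by the substitution $(q,p)\mapsto(M^{1/2}q,M^{-1/2}p)$, which preserves the assumptions.

From now on, $f=f(q)$ is a Borel function of polynomial growth with $\pi(f)=0$. This includes every observable allowed in \cite[Theorem~3.4]{CKLP}, because the Lyapunov weights $\mathcal K_l$ used there grow polynomially.

By invariance and Jensen's inequality, $P_t$ is a contraction on $L^2(\tilde\pi)$. It is strongly continuous, by dominated convergence on $C_c^\infty$ and density. Apart from invariance, we use Theorem~\ref{erg} only through its consequence
\begin{equation}\label{decay}
\lim_{t\to\infty}\|P_tf\|=0,\qquad\int_0^\infty\|P_tf\|\,dt<\infty
\end{equation}
for each fixed $\Gamma$. The Poisson solution and the asymptotic variance are
\begin{equation}\label{defs}
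\phi=\int_0^\infty P_tf\,dt\in L^2(\tilde\pi),\qquad\sigma^2(\Gamma)=2\langle\phi,f\rangle,
\end{equation}
as in (2.12) and (2.15) of \cite{CKLP}. Indeed, at stationarity,
\[
\frac1T\,\E\bigg[\Big(\int_0^Tf(q_t)\,dt\Big)^2\bigg]
=2\int_0^T\Big(1-\frac tT\Big)\langle P_tf,f\rangle\,dt\longrightarrow\sigma^2(\Gamma).
\]
This is also the variance in the central limit theorem \cite{Bha}, which plays no role below.

\section{Derivative of the asymptotic variance}\label{deriv}

This section contains three preliminary statements and the main theorem. The proofs of Lemma~\ref{moll}, Proposition~\ref{approx} and Theorem~\ref{main} are in Section~\ref{proofs}.

\subsection{Smooth approximation and the main formula}

The first lemma holds for any equation with Lipschitz drift and additive noise, however degenerate the noise may be.

\begin{lemma}\label{moll}
Let $P_t$ and $\cL$ be the semigroup and the differential operator of the equation $dz_t=F(z_t)\,dt+S\,dW_t$ on $\R^{2n}$, where $F$ is globally Lipschitz and $S$ is a constant matrix. For $g\in C_c^\infty$ and $T>0$, set
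\begin{equation}\label{wh}
w=\int_0^TP_tg\,dt,\qquad h=P_Tg-g.
\end{equation}
Then there are $u_r\in C_b^\infty$ such that $u_r\to w$ and $\cL u_r\to h$ uniformly as $r\to0$.
\end{lemma}

Taking $T$ large and $g$ close to $f$ gives all that we need to know about $\phi$.

\begin{prop}\label{approx}
Under Assumptions~\ref{a1} and~\ref{a2}, the weak gradient $\np\phi$ belongs to $L^2(\tilde\pi)$, and there are $u_k\in C_b^\infty$ such that
\[
u_k\to\phi,\qquad\cL_\Gamma u_k\to-f,\qquad\np u_k\to\np\phi\qquad\text{in }L^2(\tilde\pi).
\]
\end{prop}

Two frictions are compared through the following identities, in which $\cA$ has cancelled.

\begin{lemma}\label{two}
Under Assumptions~\ref{a1} and~\ref{a2}, for $\Gamma,\Gamma'\in\Spp$ and $u,v\in C_b^\infty$,
\begin{align}
\langle\cL_\Gamma u,\tilde v\rangle-\langle\cL_{\Gamma'}v,\tilde u\rangle
&=\langle\np u,(\Gamma'-\Gamma)\np\tilde v\rangle,\label{id1}\\
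\langle\cL_\Gamma u-\cL_{\Gamma'}v,\,v-u\rangle
&=\langle\Gamma'\np v-\Gamma\np u,\,\np(v-u)\rangle.\label{id2}
\end{align}
\end{lemma}

\begin{proof}
Both $\cA$ and $\np$ change sign under reversal. Hence $\langle\cA u,\tilde v\rangle=-\langle u,\cA\tilde v\rangle=\langle\cA v,\tilde u\rangle$ and $\langle\Gamma'\np v,\np\tilde u\rangle=\langle\np u,\Gamma'\np\tilde v\rangle$, so \eqref{ibp} gives \eqref{id1}. Identity \eqref{id2} follows from \eqref{ibp} and $\langle\cA(v-u),v-u\rangle=0$.
\end{proof}

The main result is Theorem~3.4 of \cite{CKLP}, stated here with an explicit remainder and without continuity of $f$.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $f=f(q)$ be a Borel function of polynomial growth with $\pi(f)=0$. Let $\phi$ be the Poisson solution \eqref{defs} at $\Gamma\in\Spp$. Then, for every $\Gamma'\in\Spp$,
\begin{equation}\label{rem}
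\Big|\sigma^2(\Gamma')-\sigma^2(\Gamma)+2\langle\np\phi,(\Gamma'-\Gamma)\np\tilde\phi\rangle\Big|
\le\frac{2\,|\Gamma'-\Gamma|^2}{\lambda(\Gamma')}\,\|\np\phi\|^2.
\end{equation}
In particular, \eqref{formula} holds for every $\delta\Gamma$ such that $\Gamma+\epsilon\,\delta\Gamma\in\Spp$ for small $\epsilon>0$, that is, for every symmetric $\delta\Gamma$.
\end{theorem}

\subsection{Representation by the tangent process}

The algorithm of \cite{CKLP} evaluates $\np\phi$ by a companion result, Theorem~3.5 there. It is not needed for Theorem~\ref{main}, but we include it so that both formulae behind the algorithm are proved here. The quadratic form in the proof and its decay estimate are those of \cite{CKLP}.

Let $M=I_n$. Once the noise is subtracted, \eqref{sde} is an ordinary differential equation for each Brownian path, so its solution is $C^1$ in the initial point. The Jacobians $(D_pq_t,D_pp_t)$ with respect to the initial momentum start at $(0,I_n)$, and each pair $(x,y)$ of corresponding columns solves
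\[
\dot x=y,\qquad\dot y=-D^2U(q_t)x-\Gamma y.
\]

\begin{theorem}\label{tangent}
In the setting of Theorem~\ref{main}, let $M=I_n$ and let $f$ be everywhere differentiable with $|\nabla f|\in L^2(\pi)$. Write $\lambda=\lambda(\Gamma)$. Suppose that, for some $U_0>0$ and $Q\in\Spp$, we have everywhere $D^2U\ge U_0I_n$ and
\[
|D^2U-Q|\le\hat\lambda:=\min\Big(\frac\lambda2,\frac{bU_0}4\Big),\qquad\text{where }
b:=\min\Big(\frac{\lambda U_0}{2|\Gamma|^2},\frac\lambda4,\frac{\sqrt{\lambda(Q)}}2\Big).
\]
Then $|D_pq_t|^2+|D_pp_t|^2\le Ce^{-ct}$, with $C,c>0$ independent of the initial point and the Brownian path, and
\begin{equation}\label{tan}
(\np\phi)^\top=\int_0^\infty\E[\nabla f(q_t)^\top D_pq_t]\,dt.
\end{equation}
\end{theorem}

\begin{proof}
The form $V=x^\top Qx+2b\,x\cdot y+|y|^2$ is positive definite because $b^2<\lambda(Q)$. It satisfies
\begin{align*}
\tfrac12\dot V&=-b\,x^\top D^2U\,x-x^\top(D^2U-Q+b\Gamma)y-y^\top(\Gamma-bI_n)y\\
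&\le-bU_0|x|^2+(\hat\lambda+b|\Gamma|)|x||y|-\tfrac{3\lambda}4|y|^2
\le-\tfrac{3bU_0}8|x|^2-\tfrac\lambda4|y|^2.
\end{align*}
The last step uses $\hat\lambda|x||y|\le\frac{bU_0}8|x|^2+\frac\lambda4|y|^2$ and $b|\Gamma||x||y|\le\frac{bU_0}2|x|^2+\frac\lambda4|y|^2$. This proves the exponential bound. By invariance of $\tilde\pi$,
\[
\E\int|\nabla f(q_t)^\top D_pq_t|^2\,d\tilde\pi\le Ce^{-ct}\|\nabla f\|^2.
\]
Thus the classical derivative $\nabla f(q_t)^\top D_pq_t$ of $f(q_t)$ in $p$ is almost surely locally integrable. It is then also the weak derivative, since an everywhere differentiable function of one variable with integrable derivative is absolutely continuous \cite[Theorem~7.21]{Rud}. Pair with a test function, take expectations and integrate in $t$. Fubini's theorem applies by the last display and \eqref{decay}, and gives \eqref{tan}.
\end{proof}

\section{Proofs}\label{proofs}

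\begin{proof}[Proof of Lemma~\ref{moll}]
Let $K=\Lip(F)$. The noise cancels in the difference of two solutions:
\[
z_s^{z+y}-z_s^z-y=\int_0^s\big(F(z_t^{z+y})-F(z_t^z)\big)\,dt.
\]
By Gr\"onwall's inequality,
\begin{equation}\label{gron}
|z_s^{z+y}-z_s^z-y|\le(e^{Ks}-1)|y|.
\end{equation}
In particular $\Lip(P_tg)\le e^{Kt}\Lip(g)$, so $w$ and $h$ are bounded and Lipschitz.

Let $\rho_r$ be a smooth probability density supported in $\{|y|\le r\}$, and write $J_r\varphi(z)=\int\varphi(z+y)\rho_r(y)\,dy$. Set $u_r=J_rw\in C_b^\infty$. By \eqref{gron},
\begin{equation}\label{comm}
\begin{split}
\big|(P_su_r-u_r)(z)-J_r(P_sw-w)(z)\big|
&=\Big|\int\E\big[w(z_s^z+y)-w(z_s^{z+y})\big]\rho_r(y)\,dy\Big|\\
&\le\Lip(w)\,(e^{Ks}-1)\,r.
\end{split}
\end{equation}
Divide by $s$ and let $s\downarrow0$. It\^o's formula gives $(P_su_r-u_r)/s\to\cL u_r$ pointwise, as $\nabla u_r$ is bounded and $\cL u_r$ is continuous with at most linear growth. The semigroup property gives $(P_sw-w)/s=\frac1s\int_0^sP_th\,dt$, which tends to $h$ pointwise and boundedly. Hence
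\[
|\cL u_r-J_rh|\le K\Lip(w)\,r.
\]
Since also $|u_r-w|\le\Lip(w)\,r$ and $|J_rh-h|\le\Lip(h)\,r$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{approx}]
Since $P_t$ is a contraction, the functions in \eqref{wh} satisfy
\[
\|w-\phi\|\le T\|g-f\|+\int_T^\infty\|P_tf\|\,dt,\qquad
\|h+f\|\le2\|g-f\|+\|P_Tf\|.
\]
By \eqref{decay} and the density of $C_c^\infty$ in $L^2(\tilde\pi)$, both bounds are made arbitrarily small by choosing first $T$ and then $g$. Lemma~\ref{moll} therefore provides $u_k\in C_b^\infty$ with $u_k\to\phi$ and $\cL_\Gamma u_k\to-f$ in $L^2(\tilde\pi)$. By \eqref{ibp},
\[
\lambda(\Gamma)\,\|\np(u_k-u_j)\|^2\le-\langle\cL_\Gamma(u_k-u_j),u_k-u_j\rangle\longrightarrow0
\qquad\text{as }j,k\to\infty.
\]
So $\np u_k$ converges in $L^2(\tilde\pi)$. Convergence in $L^2(\tilde\pi)$ implies convergence in distributions, so the limit is $\np\phi$.
\end{proof}

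\begin{proof}[Proof of Theorem~\ref{main}]
Let $\psi$ be the Poisson solution at $\Gamma'$, and put $B=\Gamma'-\Gamma$ and $\xi=\np(\psi-\phi)$. Apply Lemma~\ref{two} to the approximations $u_k$ of $\phi$ and $v_k$ of $\psi$ from Proposition~\ref{approx}, and let $k\to\infty$.

Since $\tilde f=f$, the left side of \eqref{id1} tends to $\langle f,\phi\rangle-\langle f,\psi\rangle$. Therefore
\begin{equation}\label{exact}
\sigma^2(\Gamma')-\sigma^2(\Gamma)=-2\langle\np\phi,B\np\tilde\psi\rangle
=-2\langle\np\phi,B\np\tilde\phi\rangle+2\langle\np\phi,B\tilde\xi\rangle.
\end{equation}
The left side of \eqref{id2} tends to zero, so $\langle\Gamma'\xi+B\np\phi,\xi\rangle=0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{stab}
\lambda(\Gamma')\,\|\xi\|\le|B|\,\|\np\phi\|.
\end{equation}
Using this in the last term of \eqref{exact} gives \eqref{rem}. For $\Gamma'=\Gamma+\epsilon\,\delta\Gamma$, the right side of \eqref{rem} is $O(\epsilon^2)$, and \eqref{formula} follows.
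\end{proof}

\section{Discussion}\label{discussion}

\subsection{Relation to previous proofs}

The identity \eqref{exact} and an estimate of the same kind as \eqref{stab} already occur inside the proof in \cite{CKLP}. What is simplified here is their justification, which takes up most of Section~6 of that paper. There, $\phi$ is first shown to solve the Poisson equation in distributions, using the backward Kolmogorov equation and H\"ormander's theorem (Proposition~3.1). Logarithmic cutoffs adapted to the generator are then constructed (Lemma~6.1). Square integrability of $\np\phi$ comes from a two-parameter approximation of $f$ with weighted uniform bounds and a further use of H\"ormander's theorem (Lemma~3.2). Finally, the cutoff errors are followed through each integration by parts. Lemma~\ref{moll} and Proposition~\ref{approx} replace all of these steps.

A second route is to quote that $C_c^\infty$ is a core for the generator in $L^2(\tilde\pi)$, as is done in \cite{YWZ}. We have not been able to check the text of the journal version of \cite{CKLP}, which to our recollection also proceeds in this way, and we claim no priority for the reduction to a core. That route moves the analytic difficulty into the quoted result. It needs the essential maximal dissipativity of $\cL_\Gamma$, which Helffer and Nier \cite[Proposition~5.5]{HN} prove for scalar friction by hypoellipticity and cutoffs. It also needs the semigroup so generated to be identified with that of \eqref{sde}; see \cite{CG}. Lemma~\ref{moll} starts from the stochastic equation itself, and the single estimate \eqref{comm} takes the place of both steps.

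The idea of commuting an operator with a mollifier goes back to Friedrichs \cite{Fri}. Doing so at the level of a semigroup that almost commutes with translations appears in the work of Blessing, Denk, Kupper and Nendel on convex monotone semigroups \cite[Section~3.2]{BDKN}. Its advantage here is that $w$ never has to be shown to solve a differential equation, even weakly.

\subsection{Unbounded Hessians}

The core theorems just mentioned allow $D^2U$ to be unbounded. One additional step gives Theorem~\ref{main} in that case too, for every smooth $U\ge0$ satisfying Assumption~\ref{a2}. The step is a localisation, in the spirit of \cite{CG}.

The process does not explode, since $H$ has compact sublevel sets and $\cL_\Gamma H\le\operatorname{Tr}(\Gamma M^{-1})$. Theorem~\ref{erg} still gives \eqref{decay}, and \eqref{ibp} holds on $C_c^\infty$. It is therefore enough to approximate the pair $(w,h)$ of \eqref{wh} in $L^2(\tilde\pi)$ by pairs $(u,\cL_\Gamma u)$ with $u\in C_c^\infty$.

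For $R\ge1$ let $\eta_R=\chi(H/R)$, where $\chi\in C_c^\infty((-2,2))$ equals $1$ on $[0,1]$. Then $\cA\eta_R=0$. Let $\cL^R$ be $\cL_\Gamma$ with $\cA$ replaced by $\eta_{2R}\cA$. This operator has a globally Lipschitz drift and satisfies \eqref{ibp} on $C_b^\infty$, with the same replacement. Its process agrees with \eqref{sde} until $H$ reaches $2R$. Applying Lemma~\ref{moll} to it with accuracy $1/R$ gives $v_R\in C_b^\infty$ such that $v_R\to w$ and $\cL^Rv_R\to h$ pointwise and boundedly as $R\to\infty$. By \eqref{ibp}, $\|\np v_R\|$ stays bounded. Now
\[
\cL_\Gamma(\eta_Rv_R)=\eta_R\cL^Rv_R+v_R\cL_\Gamma\eta_R+2(\np\eta_R)^\top\Gamma\np v_R.
\]
Here $|\cL_\Gamma\eta_R|\le C(1+|p|^2)/R$, and $|\np\eta_R|\le CR^{-1/2}$ because $|p|^2\le CR$ on the support of $\eta_R$. The last two terms thus tend to zero in $L^2(\tilde\pi)$, and $u=\eta_Rv_R$ is the required approximation.

\subsection{Conclusion}

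Once $\phi$ and $\sigma^2$ are defined, the gradient formula follows from the flow estimate \eqref{gron} and the two identities of Lemma~\ref{two}. No control of the mixing rate as a function of $\Gamma$ is required. The proof of Theorem~\ref{main} applies unchanged to any $f\in L^2(\tilde\pi)$ that is even in $p$ and satisfies \eqref{decay} at the frictions considered, and \eqref{rem} shows that the derivative exists in the Fr\'echet sense.

\end{document}
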